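\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\title{Two-Dimensional Super-Resolution via Convex Relaxation at Separation $1.25/(f_c+1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of point sources in $[0,1]^2$, with unknown locations and complex amplitudes, from their Fourier coefficients in the integer square $[-f_c,f_c]^2$. The best previous guarantee for Total Variation (TV) norm minimization requires a separation of $1.68/f_c$ and $f_c\ge2000$. We prove exact recovery at separation $1.25/(f_c+1)$ for every $f_c\ge1$. Recovery can fail at $1/(f_c+1)$, so this is within a factor $5/4$ of optimal at every cut-off frequency. The dual certificate is built from a closed-form kernel with a double zero at the minimum separation.
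\end{abstract}

\section{Introduction}
Two-dimensional (2-D) super-resolution is the problem of locating point sources in an image of which only the low frequencies are observed. It arises in astronomy and microscopy. With space and frequency exchanged, it is the line spectral estimation problem of radar and planar antenna arrays.

Classical solutions, such as the matrix pencil method \cite{hua}, first estimate a signal subspace. Cand\`es and Fernandez-Granda \cite{cfg} instead minimized the Total Variation (TV) norm over all measures consistent with the data. They proved exact recovery at separation $2/f_c$ in 1-D, and at separation $2.38/f_c$ in 2-D for real amplitudes and $f_c\ge512$. Their 2-D constant was carried over to compressive measurements \cite{chi} and, recently, to wideband arrays \cite{chen}. By optimizing the interpolation kernel, Fernandez-Granda \cite{fg} reached $1.26/f_c$ in 1-D for $f_c\ge1000$. Valiulahi, Daei, Haddadi and Parvaresh \cite{vdhp} used the tensor square of that kernel to obtain $1.68/f_c$ in 2-D for $f_c\ge2000$. To our knowledge this is the best 2-D guarantee to date. On the negative side, Ferreira Da Costa and Dai \cite{dacosta} constructed 1-D failures at separations $(1-o(1))/f_c$.

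We show that separation $1.25/(f_c+1)$ suffices in 2-D, for all complex amplitudes and all $f_c\ge1$. A given resolution is thus guaranteed with about $45\%$ fewer Fourier coefficients than in \cite{vdhp}. The bound is smaller than the 1-D bound of \cite{fg}. It is also smaller than the transition near $1.4/f_c$ seen in the simulations of \cite{vdhp}, which is therefore not a limit of the convex program itself.

As in \cite{cfg,fg,vdhp}, the certificate combines shifts of a kernel and of its partial derivatives. The improvement has three sources. First, we use a combination of the classical $\cos$ and $\cos^3$ windows \cite{harris}, weighted so that the kernel has a double zero at the minimum separation. Second, we bound sums over separated planar sets by products of 1-D sums, without loss. This is a weighted form of a packing argument from zero-error information theory \cite{shannon,rosenfeld}. Third, we replace the Hessian test near a source by a direct bound on the modulus of the certificate, obtained by splitting the contribution of the other sources into a wave at the band edge and a remainder.

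Section \ref{sec.form} states the model, and Section \ref{sec.tv} gives the theorem and the certificate. Section \ref{sec.impl} discusses implementation with noisy data. Section \ref{sec.num} lists the kernel values used in the proof, and Section \ref{sec.end} concludes. The estimates are proved in the appendices.

\textbf{Notation.} We write $j=\sqrt{-1}$, $N=f_c+1$ and $\sigma=\pi/2$. Vectors and matrices are bold, and $\|\cdot\|_F$ is the Frobenius norm. The square $[0,1]^2$ is identified with the torus $\mathbb T^2$, and $d(\bm t,T)$ is the Euclidean distance on $\mathbb T^2$ from $\bm t$ to a set $T$.

\section{Problem Formulation}\label{sec.form}
The signal is a measure $\mu=\sum_{i=1}^r d_i\delta_{\bm t_i}$ with amplitudes $d_i\in\mathbb C\setminus\{0\}$ and support $T=\{\bm t_i\}\subset\mathbb T^2$. We observe
\begin{equation}
y_{\bm k}=\int_{\mathbb T^2}e^{-j2\pi\langle\bm k,\bm t\rangle}\,\mu(d\bm t),
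\qquad \bm k\in J=\{-f_c,\dots,f_c\}^2 ,
\end{equation}
and abbreviate this as $\bm Y=\mathcal F_{2D}\mu$. The task is to find $\mu$ from $\bm Y$ without knowing $r$.

\section{Total Variation Minimization for 2-D Sources}\label{sec.tv}
Let $\|\nu\|_{\TV}=|\nu|(\mathbb T^2)$. We consider, over all finite complex measures $\nu$ on $\mathbb T^2$, the program
\begin{equation}
\mathrm P_{\TV}:\qquad \min_\nu\ \|\nu\|_{\TV}\quad\text{subject to}\quad\mathcal F_{2D}\nu=\bm Y .
\end{equation}

\begin{defn}
The minimum separation of $T$ is $\Delta(T)=\inf_{i\ne l}\|\bm t_i-\bm t_l\|_\infty$, with wrap-around distance in each coordinate.
\end{defn}

\begin{thm}\label{thm.main}
Let $f_c\ge1$. If
\begin{equation}\label{eq.sep}
\Delta(T)\ge\frac{1.25}{f_c+1},
\end{equation}
then $\mu$ is the unique solution of $\mathrm P_{\TV}$.
\end{thm}

The constant cannot be lowered to $1$ for any $f_c$. Indeed, the comb $\sum_{i=0}^{N-1}\delta_{(i/N,0)}$ has the same data and the same norm as each of its horizontal translates.

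\subsection{Uniqueness Guarantee}
The theorem follows from the existence of a dual certificate.

\begin{prop}\label{prop.main}
Assume \eqref{eq.sep}. For every $\bm v\in\mathbb C^r$ with all $|v_i|\le1$ there is a polynomial $Q(\bm t)=\sum_{\bm k\in J}q_{\bm k}e^{j2\pi\langle\bm k,\bm t\rangle}$ such that $Q(\bm t_i)=v_i$ for all $i$ and
\begin{equation}\label{eq.cert}
|Q(\bm t)|\le1-0.0016\min\{1,\,4N^2d(\bm t,T)^2\},\qquad \bm t\in\mathbb T^2 .
\end{equation}
\end{prop}

The proposition is proved in Appendix \ref{app.prop}. We deduce the theorem by the usual duality argument \cite{cfg}. Take $v_i=d_i/|d_i|$. Every feasible $\nu$ satisfies
\[
\|\mu\|_{\TV}=\int\overline Q\,d\mu=\int\overline Q\,d\nu\le\int|Q|\,d|\nu|\le\|\nu\|_{\TV}.
\]
So $\mu$ is a minimizer, and by \eqref{eq.cert} every minimizer $\nu$ is supported on $T$. Taking $\bm v$ to be the $i$th coordinate vector then gives $\nu(\{\bm t_i\})=d_i$.

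\subsection{Construction of the Dual Certificate}
Call a subset of $\mathbb R$ or $\mathbb R^2$ \emph{separated} if its points are at mutual $\ell_\infty$ distance at least $5$. By \eqref{eq.sep} and $N\ge2$, the periodic set $\Lambda=4N(T+\mathbb Z^2)$ is separated. We denote its points by $(x_i,y_i)$ and extend $\bm v$ periodically. Our kernel is
\begin{equation}\label{eq.K}
K(z)=\frac{(1-z^2/25)\cos\sigma z}{(1-z^2)(1-z^2/9)}
=\int p(\omega)e^{j\omega z}\,d\omega=\prod_{n\ge1}\Big(1-\frac{z^2}{z_n^2}\Big).
\end{equation}
Here $(z_n)=(5,5,7,9,11,\dots)$, and
\[
p(\omega)=0.54\cos\omega+0.12\cos3\omega=0.18\cos\omega+0.48\cos^3\omega\quad(|\omega|\le\sigma),
\]
with $p=0$ elsewhere. The identities follow by direct integration and from the product formula for the cosine. The function $p$ is an even, continuous probability density with
\[
\kappa:=\int\omega^2p=-K''(0)=2\sum_nz_n^{-2}=\frac{\pi^2}4-\frac{482}{225}=0.325178\ldots,
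\qquad \kappa_4:=\int\omega^4p<0.2701 .
\]
Put $K_{2D}(x,y)=K(x)K(y)$ and define $Q(\bm t)=q(4N\bm t)$, where
\begin{equation}\label{eq.q}
q(x,y)=\sum_{(x_i,y_i)\in\Lambda}\big(\alpha_iK_{2D}+\beta_{1i}\partial_xK_{2D}+\beta_{2i}\partial_yK_{2D}\big)(x-x_i,y-y_i).
\end{equation}
The coefficients are the same at all periodic copies of a source. Since $K$ and all its derivatives are $O(z^{-2})$, the series may be differentiated termwise. By Poisson summation, the $\bm k$th Fourier coefficient of $Q$ is a multiple of $p(\sigma k_1/N)\,p(\sigma k_2/N)$, so it vanishes for $\bm k\notin J$. The $3r$ coefficients are fixed by
\begin{equation}\label{eq.interp}
q(x_i,y_i)=v_i,\qquad\nabla q(x_i,y_i)=0 .
\end{equation}

\section{Implementation}\label{sec.impl}
The program is the one considered in \cite{vdhp}, so the semidefinite methods described there and in \cite{xu} apply unchanged. If only $\|\bm Y-\mathcal F_{2D}\mu\|_F\le\eta$ is known, one relaxes the constraint to $\|\bm Y-\mathcal F_{2D}\nu\|_F\le\eta$. As in \cite{noisy}, the certificate then localizes every minimizer $\hat\mu$. Parseval's identity gives $\sum|q_{\bm k}|^2\le1$, so for $v_i=d_i/|d_i|$ we have $\mathrm{Re}\int\overline Q\,d\hat\mu\ge\|\mu\|_{\TV}-2\eta\ge\|\hat\mu\|_{\TV}-2\eta$. Under \eqref{eq.sep}, inequality \eqref{eq.cert} yields
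\[
\int\min\{1,\,4N^2d(\bm t,T)^2\}\,|\hat\mu|(d\bm t)\le1250\,\eta .
\]

\section{Numerical Values of the Kernel}\label{sec.num}
The proof uses values of elementary functions at finitely many points, none of which depends on $f_c$ or $T$. The behaviour between these points is bounded analytically in Appendix \ref{app.lem}. Set
\[
b=0.22,\qquad \mathcal Lg=g''+\sigma^2g,\qquad h=\mathcal LK,\qquad Z=K-jK'/\sigma ,
\]
and define the even functions
\[
u_0=|K|+b|K'|,\qquad u_1=|K'|+b|K''|,\qquad H=|h|+b|h'|,\qquad \rho=\max_\pm|Z\pm bZ'| .
\]
Let $a_0$ be the rational factor in \eqref{eq.K} and $a_n=(-1)^na_0^{(n)}$. By partial fractions,
\[
\frac{a_n(z)}{n!}=\frac{0.12}{(z-3)^{n+1}}-\frac{0.12}{(z+3)^{n+1}}-\frac{0.54}{(z-1)^{n+1}}+\frac{0.54}{(z+1)^{n+1}} .
\]
The tables are computed from the following formulas, with limits taken at $z=1,3$:
\begin{equation}\label{eq.forms}
\begin{aligned}
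K&=a_0\cos\sigma z,& K'&=-a_1\cos\sigma z-\sigma a_0\sin\sigma z,\\
h&=a_2\cos\sigma z+2\sigma a_1\sin\sigma z,\qquad& h'&=(2\sigma^2a_1-a_3)\cos\sigma z-3\sigma a_2\sin\sigma z .
\end{aligned}
\end{equation}

\begin{table}[ht]
\centering
\caption{Derivatives of $K$ to within $10^{-5}$. The last three columns are rounded up; $W$ and $G$ are defined in \eqref{eq.WG}.}\label{tab.core}
$\begin{array}{c|rrrr|ccc}
z&K&K'&K''&K'''&u_1&W&G\\\hline
0&1&0&-0.32518&0&0.0716&1.042&0.450\\
0.5&0.96005&-0.15705&-0.29225&0.12849&0.2214&1.012&0.445\\
1&0.84823&-0.28274&-0.20284&0.22051&0.3274&0.920&0.439\\
1.5&0.68636&-0.35459&-0.08193&0.25204&0.3727&0.776&0.438\\
2&0.50400&-0.36480&0.03835&0.21917&0.3733&0.601&0.432\\
2.5&0.33060&-0.32123&0.12916&0.13827&0.3497&0.421&0.408\\
3&0.18850&-0.24347&0.17353&0.03886&0.2817&0.263&0.357\\
3.5&0.08877&-0.15573&0.17021&-0.04769&0.1932&0.142&0.283\\
4&0.03086&-0.07915&0.13180&-0.09899&0.1082&0.062&0.197\\
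4.5&0.00558&-0.02643&0.07835&-0.10806&0.0437&0.019&0.114\\
5&0&0&0.02945&-0.08320&0.0065&0.003&0.050
\end{array}$
\end{table}

\begin{table}[ht]
\centering
\caption{Values of $10^4u_0$ and $10^5\rho$, rounded up.}\label{tab.fine}
$\begin{array}{c|ccccccccccc}
z&0&0.25&0.5&0.75&1&1.25&1.5&1.75&2&2.25&2.5\\\hline
u_0(z)&10000&10077&9946&9617&9105&8436&7644&6767&5843&4913&4013\\
u_0(5-z)&0&34&114&258&483&804&1231&1770&2421&3174&4013\\\hline\hline
z&5&5.125&5.25&5.375&5.5&5.75&6&6.25&6.5&6.75&7\\\hline
\rho(z)&413&478&505&505&492&488&475&478&491&485&488
\end{array}$
\end{table}

\begin{table}[ht]
\centering
\caption{Values of $10^6a_n$ to within one unit.}\label{tab.tail}
$\begin{array}{c|rrrrrrrr}
z&5&5.5&6&7&8&9&10&13\\\hline
a_0&0&-3041&-4190&-4500&-4052&-3500&-2997&-1929\\
a_1&9375&3653&1272&-263&-545&-538&-465&-264\\
a_2&17656&7050&3068&619&72&-57&-80&-50\\
a_3&34668&12208&4945&1032&247&54&2&-11\\
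a_4&78923&23520&&&&&&
\end{array}$
\end{table}

\section{Conclusion and Future Directions}\label{sec.end}
TV norm minimization recovers complex 2-D point sources at separation $1.25/(f_c+1)$, for every cut-off frequency. The estimates use only that $\Lambda$ is separated. Scaling the two axes differently therefore gives the same result for a rectangular band with cut-offs $f_1,f_2\ge1$, provided any two sources differ by at least $1.25/(f_\ell+1)$ in some coordinate $\ell$.

We do not claim that $1.25$ is optimal, and the best constant in 2-D remains open. It would also be useful to carry the present estimates over to the compressive setting of \cite{chi}.

\appendices
\section{Useful Lemmas}\label{app.lem}
For $F:\mathbb R\to[0,\infty)$, let $[F]$ be the supremum of the sums of $F$ over separated subsets of $\mathbb R$. It is subadditive and invariant under translation. Put $[F]_{\inn}=[F1_{|z|<5}]$ and $[F]_{\out}=[F1_{|z|\ge5}]$.

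\begin{lem}\label{lem.prod}
If $\{(x_i,y_i)\}$ is separated and $[F_1],[F_2]<\infty$, then $\sum_iF_1(x_i)F_2(y_i)\le[F_1][F_2]$.
\end{lem}
\begin{IEEEproof}
The function $\Phi_\ell(s)=[F_\ell1_{(-\infty,s]}]$ is nondecreasing, and $F_\ell(s)\le\Phi_\ell(s)-\Phi_\ell(s-5)$. Let $I_\ell(s)=(\Phi_\ell(s-5),\Phi_\ell(s)]$. Then $I_\ell(s)$ and $I_\ell(s')$ are disjoint when $|s-s'|\ge5$. So the rectangles $I_1(x_i)\times I_2(y_i)$ are disjoint. They have areas at least $F_1(x_i)F_2(y_i)$ and lie in a rectangle of area $[F_1][F_2]$.
\end{IEEEproof}

The next lemma treats the main lobe. For real parameters $x,y$, put
\[
\chi(z)=1+0.06\min\{z^2,4\},\qquad
\mathcal D=\Big(j\sigma x+y\frac d{dz}\Big)^2,\qquad S_{x,y}=|\mathcal DK|+b|\mathcal DK'| .
\]

\begin{lem}\label{lem.in}
We have
\[
[u_0]_{\inn}\le1.0165,\quad[u_1]_{\inn}\le0.7191,\quad[\chi u_0]_{\inn}\le1.0395,\quad
[S_{x,y}]_{\inn}\le1.073\,\sigma^2x^2+0.839\,y^2 .
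\]
\end{lem}
\begin{IEEEproof}
On an interval of length $\delta$, the modulus of a $C^2$ function $g$ exceeds the chord through its endpoint values by at most $\delta^2\sup|g''|/8$. Each of the four functions $F$ is even and is a maximum or a sum of moduli. Let $M$ bound the maximum or the sum, respectively, of the corresponding quantities $\sup|g''|$. Then $F\le\hat F+\delta^2M/8$ on $[0,5]$, where $\hat F$ linearly interpolates upper bounds for $F$ on the grid of step $\delta$.

A separated subset of $(-5,5)$ has at most two points, and two such points satisfy $|z|+|z'|\ge5$. On the triangle $\{z,z'\le5,\ z+z'\ge5\}$, the function $\hat F(z)+\hat F(z')$ is largest at a pair of grid points. Our grid bounds decrease on $[2.5,5]$, so we may take $z+z'=5$. Hence
\begin{equation}\label{eq.grid}
[F]_{\inn}\le\max_{z\text{ on the grid}}\big(\hat F(z)+\hat F(5-z)\big)+\delta^2M/4 .
\end{equation}

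Let $f_\pm=K\pm bK'$, so that $u_0=\max_\pm|f_\pm|$ and $u_1=\max_\pm|f_\pm'|$. By \eqref{eq.K}, $|f_\pm^{(n)}|\le\sqrt{1+\sigma^2b^2}\int|\omega|^np$. Using Cauchy--Schwarz for odd $n$, this is at most $1.0581$, $0.604$, $0.345$, $0.314$ for $n=0,1,2,3$. It follows that $|(\chi f_\pm)''|\le0.85$ on each grid interval. With Tables \ref{tab.core} and \ref{tab.fine}, inequality \eqref{eq.grid} gives
\[
[u_0]_{\inn}\le1.0111+\frac{0.345}{64},\qquad
[u_1]_{\inn}\le0.6994+\frac{0.314}{16},\qquad
[\chi u_0]_{\inn}\le1.0262+\frac{0.85}{64}.
\]

For the last claim put $X=\sigma^2x^2$ and $Y=y^2$. For $g\in\{K,K'\}$ let $\Gamma=2(g')^2-gg''$, so that $|\mathcal Dg|^2=g^2X^2+2\Gamma XY+(g'')^2Y^2$. At the half-integers define $m=(9g^2+6\Gamma+(g'')^2)^{1/2}$ and
\begin{equation}\label{eq.WG}
W_g=\frac{3g^2+\Gamma}m,\quad G_g=\frac{3\Gamma+(g'')^2}m,\qquad
W=W_K+bW_{K'},\quad G=G_K+bG_{K'} .
\end{equation}
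Table \ref{tab.core} shows that $(g')^2\ge gg''$ at these points. Therefore $\Gamma\ge0$ and
\[
(W_gX+G_gY)^2-|\mathcal Dg|^2=4(g')^2\big((g')^2-gg''\big)(X-3Y)^2/m^2\ge0 .
\]
So $S_{x,y}\le WX+GY$ on the grid, and the maximum in \eqref{eq.grid} is at most $1.045X+0.816Y$. Also $|(\mathcal DK)''|\le\int\omega^2(\sigma x+\omega y)^2p=\kappa X+\kappa_4Y$, and $|(\mathcal DK')''|$ is at most $\sigma$ times this bound. The error term is thus at most $(1+\sigma b)(\kappa X+\kappa_4Y)/16\le0.028X+0.023Y$.
\end{IEEEproof}

\begin{lem}\label{lem.out}
We have $[\rho]_{\out}\le\epsilon:=0.03025$ and $[H]_{\out}\le0.128$. Moreover,
\begin{equation}\label{eq.H}
[H(\cdot-\xi)]_{\out}\le0.068\,(2+\sigma^2\xi^2),\qquad|\xi|\le2 .
\end{equation}
\end{lem}
\begin{IEEEproof}
\emph{Step 1: the functions $a_n$.} For $z>3$,
\[
a_n(z)=\int_0^\infty s^ne^{-zs}\phi(s)\,ds,\qquad
\phi(s)=0.24\sinh3s-1.08\sinh s=(0.96\sinh^2s-0.36)\sinh s .
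\]
The function $\phi$ changes sign once, at some $s_0>0$, so $a_{n+1}>s_0a_n$. Since $a_n'=-a_{n+1}$, the function $e^{s_0z}a_n$ decreases. Thus $a_n$ changes sign at most once, from positive to negative, and wherever $a_n\ge0$ all later $a_l$ are positive. The Taylor series of $\phi$ gives $\phi(s)\ge-0.36s$, whence
\begin{equation}\label{eq.neg}
a_n(z)\ge-0.36\,(n+1)!\,z^{-n-2}.
\end{equation}
The signs in Table \ref{tab.tail} now imply the following.
\begin{itemize}
\item On $[5,6]$, the functions $a_1,a_2,a_3$ are positive and convex.
\item On $[5,8]$, the functions $a_1,\dots,a_4$ decrease and $a_2,a_3,a_4$ are positive.
\item $|a_0|$ decreases on $[7,\infty)$ and $|a_1|$ decreases on $[9,\infty)$.
\item On $[8,9]$, $a_2$ decreases, so $|a_1|\le|a_1(8)|+a_2(8)\le0.00062$.
\end{itemize}
Together with \eqref{eq.neg}, these facts bound $(|a_1|,|a_2|,|a_3|)$ by
\begin{equation}\label{eq.triples}
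\begin{aligned}
&10^{-6}(1273,3069,4946)&&(z\ge6),\qquad&&10^{-6}(620,530,270)&&(z\ge8),\\
&10^{-6}(466,216,87)&&(z\ge10),&&(0.72z^{-3},2.16z^{-4},8.64z^{-5})&&(z\ge13).
\end{aligned}
\end{equation}
By \eqref{eq.forms}, $h\pm bh'=\mathrm{Re}(P_\pm e^{j\sigma z})$ with $P_\pm=a_2\pm b(2\sigma^2a_1-a_3)-j\sigma(2a_1\mp3ba_2)$. Introduce the monotone norm
\[
E(c_1,c_2,c_3)=\big((2\sigma^2b|c_1|+|c_2|+b|c_3|)^2+\sigma^2(2|c_1|+3b|c_2|)^2\big)^{1/2}.
\]
Then
\begin{equation}\label{eq.E}
H\le\max_\pm|P_\pm|\le E(a_1,a_2,a_3),\qquad|P_\pm'|\le E(a_2,a_3,a_4).
\end{equation}

\emph{Step 2: the bound on $\rho$.} Let $V_\pm=e^{-j\sigma z}(Z\pm bZ')$, so that $\rho=\max_\pm|V_\pm|$. From $Z'=j\sigma Z-jh/\sigma$ we get $V_\pm'=-j(P_\pm+\overline{P_\pm}e^{-2j\sigma z})/(2\sigma)$. Hence $|V_\pm''|\le|P_\pm|+|P_\pm'|/\sigma$. By Step 1 and the columns $z=5$ and $z=5.5$ of Table \ref{tab.tail}, this is at most $0.134$ on $[5,5.5]$ and at most $0.051$ on $[5.5,7]$. Interpolating in Table \ref{tab.fine} gives
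\[
\rho\le\max\{0.00505+0.134/512,\ 0.00492+0.051/128\}<0.00532\quad\text{on }[5,7].
\]
For $z\ge7$ we use the identity
\[
Z\pm bZ'=(1\pm j\sigma b)a_0e^{j\sigma z}
+a_1\Big(\mp b\cos\sigma z+j\Big(\frac{\cos\sigma z}\sigma\mp2b\sin\sigma z\Big)\Big)\mp\frac{jb}\sigma a_2\cos\sigma z ,
\]
which gives
\begin{equation}\label{eq.rho}
\rho\le1.0581|a_0|+0.805|a_1|+0.141|a_2| .
\end{equation}
By Step 1 this is below $0.0053$ on $[7,8]$ and below $0.0049$ on $[8,\infty)$.

Next we sum over $n\ge2$ the suprema of $|a_0|$, $|a_1|$, $|a_2|$ on $[5n,\infty)$. For $a_0$ we evaluate the first four terms and use \eqref{eq.neg} for the rest. For $a_1$ and $a_2$ we use \eqref{eq.triples}. The three sums are at most
\begin{gather*}
0.005913+0.36\sum_{n\ge6}(5n)^{-2}<0.00853,\qquad
0.000466+0.72\sum_{n\ge3}(5n)^{-3}<0.00091,\\
2.16\sum_{n\ge2}(5n)^{-4}<0.00029 .
\end{gather*}
By \eqref{eq.rho}, the corresponding sum for $\rho$ is below $0.0098$. A separated set meets each interval $\pm[5n,5n+5)$ at most once. Therefore $[\rho]_{\out}\le2(0.00532+0.0098)<\epsilon$.

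\emph{Step 3: convexity of $H$ on $[3,5]$.} Since $h=\int(\sigma^2-\omega^2)p\,e^{j\omega z}d\omega$, we have $|h'''|\le2\kappa\sigma^3/\sqrt{27}<1/2$ and $|h^{(4)}|\le\kappa\sigma^4/4<1/2$. To within $10^{-5}$, the values of $h$ at $2.5,3,\dots,5.5$ are
\[
0.94487,\ 0.63862,\ 0.38924,\ 0.20794,\ 0.09213,\ 0.02945,\ 0.00313 .
\]
The second difference quotients exceed $0.145$, and they differ from $h''$ at the grid points by at most $1/96$. So on $[3,5]$ we have $h''\ge0.145-1/96-1/64>0.11\ge b|h'''|$. As $h(5)>0>h'(5)$, it follows that $h>0>h'$ on $[3,5]$. Thus $H=h-bh'$ there, and this function is convex.

\emph{Step 4: the bounds on $H$.} Let $H^*(z)=\sup_{s\ge z}H(s)$. By symmetry we may take $0\le\xi\le2$. Then
\begin{equation}\label{eq.blocks}
[H(\cdot-\xi)]_{\out}\le H^*(5-\xi)+H^*(5+\xi)+\sum_{n\ge2}\big(H^*(5n-2)+H^*(5n)\big).
\end{equation}
By \eqref{eq.triples} and \eqref{eq.E}, $H^*(8)\le0.0028$, $H^*(10)\le0.0019$, and $H^*(z)\le2.62z^{-3}$ for $z\ge13$. So the series is at most $0.0086$.

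By \eqref{eq.E} and the convexity in Step 1, $H^*(5+\xi)$ lies below the piecewise linear function with the first row of values below. By Step 3, Table \ref{tab.core} and $H^*(5)\le0.0595$, the same holds for $H^*(5-\xi)$ and the second row.
\[
\begin{array}{c|ccccc}
\xi&0&0.5&1&1.5&2\\\hline
H^*(5+\xi)&0.0595&0.0233&0.0091&0.0091&0.0091\\
H^*(5-\xi)&0.0595&0.1303&0.2727&0.4843&0.7623\\\hline
\text{right side of \eqref{eq.blocks}}&0.128&0.163&0.291&0.502&0.780
\end{array}
\]
In particular $[H]_{\out}\le0.128$. On $[0,0.5]$, the parabola in \eqref{eq.H} exceeds the last piecewise linear function by at least $0.008-0.07\xi+0.167\xi^2$, which is positive. At $\xi=0.5,1,1.5,2$ the excess is more than $0.011$. Between these points the parabola falls below its chords by at most $0.068\sigma^2/16<0.011$. This proves \eqref{eq.H}.
\end{IEEEproof}

We record the consequences needed below. Taking real and imaginary parts of $Z\pm bZ'$ shows that $u_0\le\rho$ and $u_1\le\sigma\rho$. Hence
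\begin{equation}\label{eq.norms}
[u_0]_{\out}\le\epsilon,\qquad[u_1]_{\out}\le\sigma\epsilon,\qquad[u_0]\le1.047,\qquad[\chi u_0]\le1.0771 .
\end{equation}
With $\tau^2=x^2+y^2$ we have $\mathcal Dg=-\sigma^2\tau^2g+2j\sigma xyg'+y^2\mathcal Lg$ and $2|xy|\le\tau^2$. Therefore $S_{x,y}\le\sigma^2\tau^2(|Z|+b|Z'|)+y^2H$. The parallelogram law gives $|Z|+b|Z'|\le\sqrt2\rho$, so $[S_{x,y}]_{\out}\le0.106\tau^2+0.128y^2$. With Lemma \ref{lem.in},
\begin{equation}\label{eq.S}
[S_{x,y}]\le2.76x^2+1.08y^2 .
\end{equation}

\section{Proof of Proposition \ref{prop.main}}\label{app.prop}
Assume \eqref{eq.sep} and $|v_i|\le1$, and put $A=16/15$. We first solve the interpolation problem, and then bound $q$ near to and far from $\Lambda$.

\begin{lem}\label{lem.coef}
The system \eqref{eq.interp} has a unique solution. It satisfies $|\alpha_i|\le A$ and $|\beta_{1i}|,|\beta_{2i}|\le Ab$.
\end{lem}

\begin{lem}\label{lem.near}
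If $(x,y)$ is at Euclidean distance $\tau\le2$ from a point of $\Lambda$, then $|q(x,y)|\le1-0.0004\tau^2$.
\end{lem}

\begin{lem}\label{lem.far}
If $(x,y)$ is at Euclidean distance at least $2$ from $\Lambda$, then $|q(x,y)|\le0.998$.
\end{lem}

The distance from $4N\bm t$ to $\Lambda$ is $4Nd(\bm t,T)$, so these lemmas give the proposition.

\section{Proof of Lemma \ref{lem.coef}}
Give the coefficient vector $\bm c$ the norm $\|\bm c\|=\max_i\max\{|\alpha_i|,|\beta_{1i}|/b,|\beta_{2i}|/b\}$. Fix a point of $\Lambda$, label it $0$, and translate it to the origin. Let $R$ be the sum of the terms of \eqref{eq.q} with $i\ne0$. The conditions \eqref{eq.interp} at this point read
\begin{equation}\label{eq.fix}
\alpha_0=v_0-R(0),\qquad\kappa\beta_{10}=\partial_xR(0),\qquad\kappa\beta_{20}=\partial_yR(0).
\end{equation}
Divide the other points of $\Lambda$ into two classes:
\begin{equation}\label{eq.classes}
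\Lambda_1=\{|x_i|\ge5\},\qquad\Lambda_2=\{|x_i|<5,\ |y_i|\ge5\}.
\end{equation}
We apply Lemma \ref{lem.prod} to each class. By Lemma \ref{lem.in} and \eqref{eq.norms},
\begin{align*}
|R(0)|&\le\|\bm c\|\sum_{i\ne0}u_0(x_i)u_0(y_i)\le\epsilon(1.047+1.0165)\|\bm c\|\le\|\bm c\|/16,\\
|\partial_xR(0)|&\le\|\bm c\|\sum_{i\ne0}u_1(x_i)u_0(y_i)\le\epsilon(1.047\sigma+0.7191)\|\bm c\|\le0.07151\|\bm c\| .
\end{align*}
The second bound holds for $\partial_yR(0)$ by symmetry. Since $\kappa b>0.07153$, the equations \eqref{eq.fix} at all sources say that $\bm c$ is the fixed point of an affine contraction. So the solution exists and is unique. It satisfies $\|\bm c\|\le\max\{1+\|\bm c\|/16,\ \theta\|\bm c\|\}$ with $\theta<1$, and hence $\|\bm c\|\le16/15$.

\section{Proof of Lemma \ref{lem.near}}
Place the point of $\Lambda$ at the origin, so that $\tau^2=x^2+y^2\le4$. Keep $R$ and the classes \eqref{eq.classes}. By variation of constants, every smooth real function $g$ splits into a wave and a remainder:
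\begin{equation}\label{eq.voc}
g(x)=\mathrm{Re}\Big[\Big(g(0)-\frac{jg'(0)}\sigma\Big)e^{j\sigma x}\Big]
+\int_0^x\frac{\sin\sigma(x-\xi)}\sigma\,\mathcal Lg(\xi)\,d\xi .
\end{equation}
For points of $\Lambda_1$, apply \eqref{eq.voc} to the factors $K(x-x_i)$ and $K'(x-x_i)$ in \eqref{eq.q}. For points of $\Lambda_2$, apply it to the factors in $y$. This gives $R=U+B$, where $U$ collects the waves and $B$ the integrals. Both $B$ and $\nabla B$ vanish at the origin.

\emph{The remainder.} For $|x|\le2$ and $0\le\xi\le|x|$ we have $\sin\sigma(|x|-\xi)\ge0$. By Lemmas \ref{lem.coef} and \ref{lem.prod} and by \eqref{eq.H}, the class $\Lambda_1$ contributes to $|B|$ at most
\[
A[u_0]\int_0^{|x|}\frac{\sin\sigma(|x|-\xi)}\sigma\,0.068(2+\sigma^2\xi^2)\,d\xi=0.068A[u_0]\,x^2 .
\]
The equality is \eqref{eq.voc} for $g(x)=x^2$. The same argument applies to $\Lambda_2$, so
\begin{equation}\label{eq.B}
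|B(x,y)|\le0.076\,\tau^2 .
\end{equation}

\emph{The waves.} A point of $\Lambda_1$ contributes to $U$ the term
\[
\big(\alpha_i\,\mathrm{Re}[Ze^{j\sigma x}]+\beta_{1i}\,\mathrm{Re}[Z'e^{j\sigma x}]\big)K(y-y_i)
+\beta_{2i}\,\mathrm{Re}[Ze^{j\sigma x}]\,K'(y-y_i),
\]
with $Z$ and $Z'$ evaluated at $-x_i$. For every $\zeta\in\mathbb C$,
\[
|\mathrm{Re}(Z\zeta)|+b|\mathrm{Re}(Z'\zeta)|=\max_\pm|\mathrm{Re}((Z\pm bZ')\zeta)|\le\rho(x_i)|\zeta| .
\]
So the term has modulus at most $A\rho(x_i)u_0(y-y_i)$. Along the ray $s\mapsto(sx,sy)$, the second derivative of $e^{j\sigma sx}g(sy-y_i)$ is $e^{j\sigma sx}(\mathcal Dg)(sy-y_i)$. The same inequality therefore bounds the second derivative of the term by $A\rho(x_i)S_{x,y}(sy-y_i)$. We sum using Lemma \ref{lem.prod} and add the corresponding bounds for $\Lambda_2$. Taylor's formula and \eqref{eq.S} give
\begin{equation}\label{eq.U}
\begin{gathered}
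|U(x,y)|\le2A\epsilon[u_0]\le0.068,\\
|U(x,y)-U(0)-(x,y)\cdot\nabla U(0)|\le\tfrac12A\epsilon\big([S_{x,y}]+[S_{y,x}]\big)\le1.92A\epsilon\,\tau^2 .
\end{gathered}
\end{equation}

\emph{The central term.} The product in \eqref{eq.K} gives $0<K_{2D}(x,y)\le e^{-\kappa\tau^2/2}$. It also gives
\[
\lambda(z):=-\frac{K'(z)}{K(z)}-\kappa z=\sum_n\frac{2z^3}{z_n^2(z_n^2-z^2)} .
\]
Thus $\lambda$ is odd and $\lambda(z)/z^2$ increases on $(0,2]$. Since $\lambda(2)=0.3648/0.504-2\kappa<0.0736$, we have $|\lambda(z)|\le0.0184z^2$ for $|z|\le2$.

\emph{Conclusion.} By \eqref{eq.fix}, $\alpha_0=v_0-U(0)$ and $\kappa(\beta_{10},\beta_{20})=\nabla U(0)$. Substituting in \eqref{eq.q}, we obtain the identity
\[
q=v_0K_{2D}+B+(1-K_{2D})U
+K_{2D}\big(U-U(0)-(x,y)\cdot\nabla U(0)-\beta_{10}\lambda(x)-\beta_{20}\lambda(y)\big).
\]
Now use \eqref{eq.B}, \eqref{eq.U} and $A(1.92\epsilon+0.0184b)<0.067$. They give
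\[
|q|\le K_{2D}+0.076\tau^2+0.068(1-K_{2D})+0.067\tau^2K_{2D}\le\Theta(\tau^2),
\]
where $\Theta(s)=0.068+0.076s+(0.932+0.067s)e^{-\kappa s/2}$. This function is convex for $s\ge0$, because $0.932\,\kappa/2>2\cdot0.067$. Moreover $\Theta(0)=1$ and $\Theta(4)=0.372+1.2e^{-2\kappa}<0.372+1.2\cdot0.522=0.9984$. Hence $\Theta(s)\le1-0.0004s$ on $[0,4]$, as required.

\section{Proof of Lemma \ref{lem.far}}
Translate $(x,y)$ to the origin. Every point of $\Lambda$ then has $x_i^2+y_i^2\ge4$, so $\min\{x_i^2,4\}+\min\{y_i^2,4\}\ge4$. It follows that $\chi(x_i)\chi(y_i)\ge1.24$. By Lemmas \ref{lem.coef} and \ref{lem.prod} and by \eqref{eq.norms},
\[
|q(0)|\le A\sum_iu_0(x_i)u_0(y_i)\le\frac A{1.24}\,[\chi u_0]^2\le\frac{16}{15}\cdot\frac{1.0771^2}{1.24}<0.998 .
\]

\end{document}
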